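\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vmax}{\overline{V}}

\begin{document}

\title{Capacity Reduction in Large Repeated Matching Markets:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{liu} studies long-lived hospitals that hire a new cohort of students every period, under tiered random preferences. Liu's large-market theorem says that if a quality class is a non-vanishing share of the hospitals, the market is large, and hospitals are patient, then a self-enforcing matching process leaves each hospital in that class below its quota with probability bounded away from zero. I give a short proof under the same assumptions. One greedy algorithm punishes a deviator and rewards the rest of its class at the same time, so it can simply be repeated until someone else deviates. The only outside result used is the Gale--Shapley theorem.
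\end{abstract}

\section{Introduction}

A clearing house that wants more residents to reach rural hospitals gains nothing by switching from one stable matching to another. By the Rural Hospital Theorem \citep{roth}, a hospital with a vacancy receives the same students in all of them. \citet{liu} showed that repetition offers a way out. Hospitals return to the market every year, so the prospect of worse matches later can persuade them to leave a seat empty now.

Theorem 4 of that paper delivers its main conclusion. In a large market with tiered random preferences and patient hospitals, such reductions can be enforced in any quality class that makes up a non-vanishing share of the hospitals. Neither the patience required nor the lower bound on the frequency of reductions depends on market size. This uniformity is the difficult part, since a folk theorem applied to each market separately does not provide it. The present paper proves the theorem, restated as Theorem~\ref{thm}, by a shorter route.

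\paragraph{The Existing Proof.} Liu punishes a hospital by letting students choose their employers one at a time, in the order in which that hospital ranks them. The other hospitals in its class fare no better than the deviator under this algorithm, so they must be compensated for taking part. The punishment therefore lasts a calibrated number of periods and gives way to a hospital-specific lottery, as in \citet{fm}. The construction uses four families of matchings. Rewards are evaluated with the payoff equivalence theorem of \citet{ct}, and punishments with a concentration bound for the marginal class of students.

\paragraph{The New Proof.} To keep a student away from the deviator, it is not necessary to give her the hospital she likes best. Any hospital she prefers to the deviator will do. Among those with a vacancy, I send her to \emph{the one that values her most}. The deviator is hurt as before, but every other hospital in the class now receives students who fit it almost perfectly.

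Since the punishment is already a reward for those who carry it out, it need not end. The matching process only has to remember who deviated last, and its incentive constraints reduce to one inequality. There is no punishment clock, no phase after the punishment, and no separate reward mechanism. Two computations of expected counts replace the payoff equivalence theorem and the concentration bound, and they treat all student classes at once.

\subsection{Related Literature}

First, the model and the theorem are due to \citet{liu}. So are three ingredients that I reuse and prove again: ordering students by the deviator's ranking, together with the resulting symmetry and no-blocking arguments; matching the higher classes, the target class and the lower classes in turn; and reading the deviator's identity off the realized matching. My contribution is the rule for placing each student and the shorter argument it allows. Theorem numbers and comparisons refer to the arXiv version of Liu's paper. I have not compared the text of the journal version, and I know of no proof by other authors. \citet{lwz} study repeated matching with transfers, also through a Fudenberg--Maskin construction.

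Second, the enforcement scheme belongs to a familiar family in repeated games. Permanent punishments go back to \citet{friedman}, and punishments indexed by the latest deviator to \citet{abreu}. Punishments that benefit the punishers are central to renegotiation-proofness \citep{farrell}. \citet{aliliu} use a similar scheme in a repeated roommates example. What has to be shown here is that the matching market contains suitable punishments, with a payoff gap that survives as the market grows.

\section{Example}

Three hospitals $f,g_1,g_2$ have one seat each, and $f$ is to be punished. Hospitals' values are on the left and students' rankings on the right.
\[
\begin{array}{c|ccc}
\toprule
 & w_1 & w_2 & w_3\\
\midrule
f & 9 & 6 & 3\\
g_1 & 1 & 9 & 5\\
g_2 & 9 & 2 & 4\\
\bottomrule
\end{array}
\hspace{10ex}
\begin{array}{c|c}
\toprule
 & \text{ranking}\\
\midrule
w_1 & g_1\succ g_2\succ f\\
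w_2 & g_2\succ g_1\succ f\\
w_3 & f\succ g_1\succ g_2\\
\bottomrule
\end{array}
\]
If students choose in $f$'s order, then $w_1$ takes $g_1$, $w_2$ takes $g_2$, and $w_3$ is left for $f$. The payoffs of $(f,g_1,g_2)$ are $(3,1,2)$, so the punishers do worse than their target.

Now send $w_1$ to $g_2$, which values her more than $g_1$ does, and then send $w_2$ to $g_1$. Both students still prefer their employers to $f$, so $f$ can do no better than $w_3$. The payoffs become $(3,9,9)$. In a large market most students have many open hospitals that they prefer to $f$, and one of these is likely to be an excellent fit.

\section{Repeated Matching Market}\label{sec:model}

\subsection{Model}

\paragraph{Players.} A finite set $\F$ of hospitals, each with quota $q\ge1$, meets a new finite cohort $\W$ of students in each period $t=0,1,\ldots$. Each period begins with a public \emph{state} $s$, drawn independently from a fixed distribution. It consists of each student's strict ranking $\succ_w$ of the hospitals, a value $u_f(w)\in[0,\Vmax]$ for each hospital and student, and an independent public randomization. Students prefer any hospital to being unmatched.

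\paragraph{Stage Game.} A matching $m$ gives the hospitals disjoint sets $m(f)$ of at most $q$ students. Write $m(w)$ for the employer of $w$, with $m(w)=w$ if she has none. Hospital $f$ earns $u_f(m)=\sum_{w\in m(f)}u_f(w)$. A set $W$ is a \emph{feasible deviation} for $f$ if $|W|\le q$ and $f\succ_w m(w)$ for all $w\in W\setminus m(f)$. After this deviation $f$ holds $W$, and each $g\neq f$ holds $m(g)\setminus W$.

Call $f$ \emph{content} at $m$ if, for every student $w$,
\[
f\succ_w m(w)\quad\Longrightarrow\quad |m(f)|=q\ \text{ and }\ u_f(w')\ge u_f(w)\text{ for all }w'\in m(f).
\]
No feasible deviation raises the stage payoff of a content hospital, because values are nonnegative and each newcomer must displace someone at least as valuable.

I use the theorem of \citet{gs} in the following form. For any hospitals and students with strict rankings, all mutually acceptable, student-proposing deferred acceptance produces the unique student-optimal stable matching. In particular, every hospital is content, and the outcome does not depend on the players' names. Throughout, ties in values are broken by a fixed order. They have probability zero in Section~\ref{sec:large}.

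\paragraph{Self-Enforcing Matching Process.} An \emph{ex ante history} $\bar h$ lists past states and realized matchings. An \emph{ex post history} $h=(\bar h,s)$ adds the current state. A \emph{matching process} $\mu$ recommends a matching at every ex post history, and $\mu(f|h)$ is the set recommended to $f$. A \emph{feasible deviation plan} for $f$ selects a feasible deviation, possibly $\mu(f|h)$ itself, at every $h$. Hospitals evaluate the matchings $m_0,m_1,\ldots$ realized from the current period onward by $(1-\delta)\E\sum_t\delta^t u_f(m_t)$, where $\delta\in(0,1)$.

\begin{definition}
A matching process is \emph{self-enforcing} if, at every ex post history, no student prefers being unmatched to her recommendation and no hospital can raise its continuation payoff by a feasible deviation plan.
\end{definition}

The requirement on students holds automatically here, since all hospitals are acceptable.

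\subsection{Punishing the Last Deviator}

A \emph{rule} maps states to matchings. Fix $F\subseteq\F$ and a rule $m^\theta$ for each \emph{regime} $\theta\in F\cup\{0\}$. The \emph{last-deviator process} starts in regime $0$ and recommends $m^\theta(s)$ in regime $\theta$. If the realized matching differs from the recommendation by a deviation of some $f\in F$, the regime becomes $f$. Otherwise it stays the same.

This is well defined because a deviation reveals its author. If some hospital has gained a student, it is the deviator. If none has, the deviator is the only hospital whose set has changed.

\begin{lemma}\label{lem:enforce}
Let $\gamma>0$, and suppose that:
\begin{enumerate}
\item[(i)] in every state, each $f\in F$ is content at $m^f$, and each hospital outside $F$ is content at every $m^\theta$;
\item[(ii)] $\E u_f(m^\theta)\ge \E u_f(m^f)+\gamma$ for all $f\in F$ and all regimes $\theta\ne f$.
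\end{enumerate}
Then the last-deviator process is self-enforcing whenever $\delta\ge q\Vmax/(q\Vmax+\gamma)$.
\end{lemma}

The reason is that a deviation yields at most $q\Vmax$ once and costs at least $\gamma$ in every later period. The proof is in Appendix~\ref{app:enforce}.

\section{Large Market Analysis}\label{sec:large}

\subsection{The Setup}

The market of size $n$ has $n$ hospitals and a cohort $\W_n$ of $\lceil\beta nq\rceil$ students, where $\beta>0$. Hospitals are divided into quality classes $\F^1_n,\ldots,\F^K_n$, best first, with $|\F^k_n|/n\to x_k$. Every student ranks the classes in this order and ranks the hospitals within each class uniformly at random.

Students are divided into $L$ classes with common values $C_1>\cdots>C_L\ge0$. Writing $C(w)$ for the common value of $w$,
\[
u_f(w)=V\big(C(w),\zeta_{f,w}\big),
\]
where the shock $\zeta_{f,w}$ is uniform on $[0,1]$. All within-class rankings and shocks are independent. The function $V:\mathbb{R}^2_+\to\mathbb{R}_+$ is continuous and strictly increasing, with $V(C_l,0)>V(C_{l'},1)$ for $l<l'$. Thus we may take $\Vmax=V(C_1,1)$.\footnote{This is the setting of Section 4 of \citet{liu}, where independence of the rankings and acceptability of all hospitals are implicit and are used in the proofs. Liu also assumes that the shares of the student classes converge, which I do not need.}

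\subsection{Reducing Capacity}

\begin{theorem}[\citealp{liu}, Theorem 4]\label{thm}
Suppose $x_k>0$. There are matching processes $\{\mu^*_n\}$ and constants $\underline\delta\in(0,1)$, $N$ and $p^*>0$ with the following properties for all $n>N$ and $\delta\in(\underline\delta,1)$:
\begin{enumerate}
\item $\mu^*_n$ is self-enforcing;
\item $P\big(|\mu^*_n(f|\bar h,s)|<q\big)\ge p^*$ for every $f\in\F^k_n$ and every on-path $\bar h$.
\end{enumerate}
\end{theorem}

As in Liu's construction, the probability is over the current state $s$, which completes the on-path ex post history. The proof, in Appendix~\ref{app:thm}, applies Lemma~\ref{lem:enforce} to $F=\F^k_n$. Here is the idea.

\smallskip\noindent\emph{The algorithm.} To punish $f$, go down its ranking of the students whom the higher classes have not hired. Among the open hospitals in $F$ that a student prefers to $f$, give her to the one that values her most. If there is none, let her choose among the open hospitals in $F$.

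\smallskip\noindent\emph{Why common values cancel.} Each student placed is equally likely to end up at any hospital in $F$, including $f$. All these hospitals therefore expect the same mix of student classes, and only the shocks distinguish their payoffs.

\smallskip\noindent\emph{Why the deviator alone loses.} Hospital $f$ draws evenly from a list whose length is proportional to $n$, and a fixed fraction of that list has shocks bounded away from $1$. Any other hospital typically receives a student because its shock was the largest of many, so that shock is close to $1$.

\smallskip
If the higher classes leave too few students for the list to be long, then vacancies are already common in a stable matching and no incentives are needed.

\section{Conclusion}

A punishment in a matching market must keep the deviator's preferred students out of its reach, but this leaves much freedom over where they go. With tiered random preferences, that freedom is enough to reward the deviator's competitors during the punishment itself. Liu's capacity reduction theorem then follows from a process that remembers only the last deviator.

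\begin{thebibliography}{99}
\small
\bibitem[Abreu(1988)]{abreu} Abreu, D. (1988). On the theory of infinitely repeated games with discounting. \emph{Econometrica} 56, 383--396.
\bibitem[Ali and Liu(2026)]{aliliu} Ali, S. N., and C. Liu (2026). Coalitions in repeated games. arXiv:1906.00280.
\bibitem[Che and Tercieux(2018)]{ct} Che, Y.-K., and O. Tercieux (2018). Payoff equivalence of efficient mechanisms in large matching markets. \emph{Theoretical Economics} 13, 239--271.
\bibitem[Farrell and Maskin(1989)]{farrell} Farrell, J., and E. Maskin (1989). Renegotiation in repeated games. \emph{Games and Economic Behavior} 1, 327--360.
\bibitem[Friedman(1971)]{friedman} Friedman, J. W. (1971). A non-cooperative equilibrium for supergames. \emph{Review of Economic Studies} 38, 1--12.
\bibitem[Fudenberg and Maskin(1986)]{fm} Fudenberg, D., and E. Maskin (1986). The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica} 54, 533--554.
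\bibitem[Gale and Shapley(1962)]{gs} Gale, D., and L. S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.
\bibitem[Liu(2020)]{liu} Liu, C. (2020). Stability in repeated matching markets. arXiv:2007.03794. Journal version: \emph{Theoretical Economics} 18 (2023), 1711--1757.
\bibitem[Liu, Wang and Zhang(2023)]{lwz} Liu, C., Z. Wang, and H. Zhang (2023). Self-enforced job matching. arXiv:2308.13899.
\bibitem[Roth(1986)]{roth} Roth, A. E. (1986). On the allocation of residents to rural hospitals: A general property of two-sided matching markets. \emph{Econometrica} 54, 425--427.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:enforce}}\label{app:enforce}

Fix an ex post history with regime $\theta$, a hospital $f$ and a feasible deviation plan. Compare the plan with compliance along the same sequence of states. If $f\notin F$ or $\theta=f$, the plan never changes the regime. By (i), it gains nothing in any period.

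Otherwise, let $\tau\le\infty$ be the number of periods until the plan first departs from the recommendation. Payoffs agree before $\tau$, and $f$ gains at most $q\Vmax$ at $\tau$. Afterwards the regime is $f$ forever. Since later states are independent of the event $\{\tau=t\}$, condition (i) bounds $f$'s expected payoff in each later period by $\E u_f(m^f)$, whereas compliance gives $\E u_f(m^\theta)$. By (ii), the total gain is at most
\[
\sum_{t\ge0}P(\tau=t)\,\delta^t\big[(1-\delta)q\Vmax-\delta\gamma\big]\le0. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

Write $F=\F^k_n$ and $r=|F|$, so that $r/n\to x_k>0$. Take $n$ large enough that $r\ge2$.

\subsubsection{The Submarket}

Every recommendation is built in three rounds.
\begin{enumerate}
\item Run deferred acceptance between the classes better than $F$ and all students. Let $R$ be the set of students left unmatched.
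\item Match $F$ with students in $R$ by a rule $\phi$, to be chosen.
\item Run deferred acceptance between the classes worse than $F$ and the students still unmatched.
\end{enumerate}
A hospital that is content within its own round is content in the whole matching. Indeed, a student who prefers it to her final outcome was not hired in an earlier round. So she took part in its round, and she prefers it to her outcome there. In particular, hospitals outside $F$ are content whatever $\phi$ is.

Round 1 either fills all its seats or matches all students, so $|R|$ is a deterministic function of $n$. Moreover, $R$ is independent of the students' rankings of $F$ and of the shocks of hospitals in $F$, since round 1 does not use them.

\subsubsection{Punishment and Reward}

Let $T=\min\{|R|,qr\}$. Call a hospital in $F$ \emph{open} while it holds fewer than $q$ students.

\begin{definition}\label{def:alg}
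For $f\in F$, let $w_1,\ldots,w_T$ be its $T$ favorite students in $R$, best first. The rule $\phi^f$ places them in this order. If $w_i$ prefers some open hospital to $f$, she goes to the open hospital $g\succ_{w_i}f$ with the largest $\zeta_{g,w_i}$. Otherwise she goes to her favorite open hospital.
\end{definition}

\begin{lemma}\label{lem:content}
In every state, $f$ is content at $\phi^f$.
\end{lemma}

\begin{proof}
While $f$ is open, each student placed goes to $f$ or to a hospital she prefers. So a student in $R$ who prefers $f$ to her outcome was either placed after $f$ filled up, or not placed because all $qr$ seats were taken. In both cases $f$ holds $q$ students whom it ranks above her.
\end{proof}

Payoffs will be measured against
\[
b_n=\frac1r\,\E\sum_{i=1}^T V\big(C(w_i),1\big)\ \in[0,q\Vmax].
\]
This number does not depend on $f$, because all hospitals rank the student classes in the same way. Define also the positive constants
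\[
\epsilon=\min\Big\{\frac12,\frac{x_k}{5\beta}\Big\},\qquad
\Delta=\min_l\big[V(C_l,1)-V(C_l,1-\epsilon)\big],\qquad
\gamma=\frac{q\Delta}{12}.
\]

\begin{lemma}\label{lem:payoff}
There are $e_n\ge0$ with $e_n\to0$ such that, for all large $n$ with $|R|\ge qr/2$ and all distinct $f,g\in F$,
\[
\E u_f(\phi^f)\le b_n-3\gamma\qquad\text{and}\qquad \E u_g(\phi^f)\ge b_n-e_n.
\]
\end{lemma}

\begin{proof}
\emph{Symmetry.} Condition on $R$ and $\zeta_f=(\zeta_{f,w})_w$, which determine $w_1,\ldots,w_T$. Condition also on the first $i-1$ placements, which determine the set $A_i$ of hospitals open at the turn of $w_i$. Her ranking of $F$ and her shocks at hospitals in $F\setminus\{f\}$ have not yet been used, so they are still independent and uniform.

If $f\in A_i$, she goes to $f$ exactly when it is her favorite in $A_i$, which has probability $1/|A_i|$. Whether or not $f\in A_i$, the hospitals in $A_i\setminus\{f\}$ are treated symmetrically. Hence each student in turn goes to a uniformly random open hospital. The law of such a sequence of placements is invariant under all permutations of $F$, so
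\begin{equation}\label{eq:uniform}
P\big(\phi^f(w_i)=g\mid R,\zeta_f\big)=1/r\qquad\text{for all $i\le T$ and $g\in F$, including $g=f$.}
\end{equation}
Call $\ell_g(w)=V(C(w),1)-u_g(w)\in[0,\Vmax]$ the \emph{loss} of $g$ on $w$. By \eqref{eq:uniform}, the expected payoff of each hospital in $F$ is $b_n$ minus its expected total loss on the students it receives.

\smallskip\emph{The deviator's loss.} In the whole cohort, the expected number of students with $\zeta_{f,w}>1-\epsilon$ is $\epsilon|\W_n|$, which is at most $qr/4$ for large $n$. Every other student has $\ell_f(w)\ge\Delta$. By \eqref{eq:uniform} and $T\ge qr/2$, the expected loss of $f$ is
\[
\frac1r\,\E\sum_{i=1}^T\ell_f(w_i)\ \ge\ \frac{\Delta}{r}\big(T-\epsilon|\W_n|\big)\ \ge\ \frac{q\Delta}{4}=3\gamma.
\]

\smallskip\emph{The other hospitals' losses.} Let $\eta=r^{-1/2}$. Call $w_i$ \emph{unlucky} if no $g\in A_i$ has both $g\succ_{w_i}f$ and $\zeta_{g,w_i}>1-\eta$. Under the conditioning above, put $a=|A_i\cup\{f\}|$. The number of open hospitals that $w_i$ prefers to $f$ is uniform on $\{0,\ldots,a-1\}$. Also $qa\ge qr-i+1$, since that many seats remain. So she is unlucky with probability
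\[
\frac1a\sum_{j=0}^{a-1}(1-\eta)^j\ \le\ \frac1{a\eta}\ \le\ \frac{q\sqrt r}{qr-i+1}.
\]
Summing over $i$, the expected number of unlucky students is at most $q\sqrt r\,(1+\log(qr))$. By symmetry, each $g\ne f$ expects at most a fraction $1/(r-1)$ of this number. All its other students have shocks above $1-\eta$. Its expected loss is therefore at most
\[
e_n=q\max_l\big[V(C_l,1)-V(C_l,1-r^{-1/2})\big]+\Vmax\,\frac{q\sqrt r\,(1+\log(qr))}{r-1},
\]
which tends to $0$ because $V$ is continuous and $r\to\infty$.
\end{proof}

\subsubsection{The Matching Process}

Set
\[
p^*=\min\Big\{\frac12,\frac{\gamma}{\Vmax}\Big\},\qquad \underline\delta=\frac{q\Vmax}{q\Vmax+\gamma}.
\]
Choose $N$ so that every $n>N$ is large enough for Lemma~\ref{lem:payoff} and satisfies $e_n+q\Vmax/r\le\gamma$. For $n\le N$, let $\mu^*_n$ be arbitrary. For $n>N$ there are two cases.

\medskip\noindent\emph{Case 1: $|R|<qr/2$.} Let $\mu_n^*$ use deferred acceptance in round 2 after every history. All hospitals are always content and recommendations ignore the past, so $\mu^*_n$ is self-enforcing. By symmetry, each $f\in F$ expects at most $|R|/r<q/2$ students. It thus has a vacancy with probability at least $1/2\ge p^*$.

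\medskip\noindent\emph{Case 2: $|R|\ge qr/2$.} Define $\phi^0$ using the public randomization. Draw $f\in F$ uniformly and compute $\phi^f$. Then, with probability $p^*$, have every hospital in $F$ release its least valued student, if it has any, to round 3. A release costs a hospital at most $\Vmax$. Since payoffs are nonnegative, Lemma~\ref{lem:payoff} gives, for every $g\in F$,
\begin{equation}\label{eq:path}
\E u_g(\phi^0)\ \ge\ \Big(1-\frac1r\Big)(b_n-e_n)-p^*\Vmax\ \ge\ b_n-e_n-\frac{q\Vmax}{r}-\gamma\ \ge\ b_n-2\gamma.
\end{equation}
For $\theta\in F\cup\{0\}$, let $m^\theta$ be the rule that uses $\phi^\theta$ in round 2, and let $\mu^*_n$ be the resulting last-deviator process.

Condition (i) of Lemma~\ref{lem:enforce} follows from Lemma~\ref{lem:content} and the three-round construction. By Lemma~\ref{lem:payoff} and \eqref{eq:path}, each hospital in $F$ expects at most $b_n-3\gamma$ in its own regime and at least $b_n-2\gamma$ in every other, which gives condition (ii). Hence $\mu^*_n$ is self-enforcing for all $\delta\in(\underline\delta,1)$. On the path the regime is always $0$, so in every period, with probability at least $p^*$, all hospitals in $F$ are below quota. \hfill$\square$

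\end{document}
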